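\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tab}{\mathsf{T}}

\begin{document}

\title{\bf Mixing Times and Metastability of the Gibbs Sampler for Logit Stick-breaking Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Pólya-Gamma Gibbs sampler for the ordinal regression mixtures of Kang and Kottas, which combine a continuation-ratio logits kernel with logit stick-breaking weights. Suppose first that the covariates take finitely many values, the hyperparameters are fixed, and the truncation level grows sufficiently fast with the sample size $n$. Under normal priors, we prove that for every data set the sampler reaches the posterior distribution in $n^{O(\log n)}$ sweeps, even when it is started from the prior. This order cannot be improved in general: on a three-point design, $n^{c\log n}$ sweeps can be necessary from a warm start. Logistic priors retain the Gibbs structure and make the upper bound polynomial. We then show that slow convergence can corrupt the estimated regression function. Consider the general model under its original hierarchical prior, with any truncation level from eight to infinity. We construct clustered covariate distributions, discrete or continuous, and a set of regression functions of positive prior probability, for which a suitably started sampler reports probabilities that are wrong by a fixed amount for $n^{c\log n}$ sweeps. When the gaps between clusters shrink as $n^{-\kappa}$, $\kappa<1/2$, this time becomes $\exp(cn^{2\kappa}\log^2n)$.
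\end{abstract}

\section{Introduction}

An ordinal regression method reaches its users through an algorithm. For Bayesian nonparametric mixtures, a reported probability response curve is typically an average over a Markov chain run. Large prior support, or posterior consistency, says something about that curve only if the chain has had time to find the posterior distribution. This article is about how that time depends on the sample size $n$.

Kang and Kottas (2022) model an ordinal response by a mixture of continuation-ratio logits regressions. The weights follow the logit stick-breaking process (LSBP; Ren et al., 2011; Rigon and Durante, 2021). Weights and kernel are then both built from sequential logistic regressions, so that Pólya-Gamma augmentation (Polson et al., 2013) yields a blocked Gibbs sampler (Ishwaran and James, 2001) with no tuning parameters. This sampler is a principal motivation for the model. The evidence for its convergence consists of trace plots.

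The two ingredients of the sampler have been studied separately. For a single logistic regression, Choi and Hobert (2013) prove uniform ergodicity, Johndrow et al. (2019) find a polynomial slowdown for imbalanced data, and Lee and Zhang (2024) obtain polynomial mixing bounds. For mixtures without covariates, Petrone et al. (1998) prove uniform ergodicity of Dirichlet process samplers, and Tosh and Dasgupta (2014) give exponential lower bounds for Gaussian mixtures with a fixed number of components. Mou et al. (2019) and Ascolani et al. (2026) analyze alternative chains. Difficulties caused by the ordering of stick-breaking components are documented by Papaspiliopoulos and Roberts (2008) and Hastie et al. (2015), and, with covariates, by Horiguchi et al. (2023). To our knowledge, no upper or lower bound on the mixing time is available for covariate-dependent stick-breaking weights.

We give both. For a finite design, fixed normal priors, and a sufficiently large truncation level, the sampler converges in $n^{O(\log n)}$ sweeps, whatever the responses. Thus the multimodality of the likelihood never makes it exponentially slow. A three-point example attains this order. The obstacle is the prior cost of a stick that is almost surely broken, or almost surely left intact. Such a stick needs coefficients of order $\log n$, which have normal prior probability $\exp(-c\log^2n)$. With logistic priors, the same proof gives polynomial convergence.

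Slow mixing in a mixture is harmless when the competing modes define the same regression function. Our second theorem shows that this need not be the case. It applies to the hierarchical prior of Kang and Kottas (2022), and to correctly specified data with a continuous covariate supported on eight intervals. The posterior has a region of exponentially small mass in which the regression function is wrong by a constant, and a chain started there stays for superpolynomial time. An unlimited supply of unused components does not help, because an earlier stick screens them from part of the covariate space.

The article is organized as follows. Section~\ref{sec:general} describes the model, priors and sampler, and states the upper bound. Section~\ref{sec:specific} presents the lower bounds. Section~\ref{sec:disc} concludes with discussion. All proofs are in the Supplementary Material.

\section{General methodology}
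\label{sec:general}

\subsection{The mixture model}

The data are $(\x_i,Y_i)$, $i=1,\ldots,n$, with $Y_i\in\{1,\ldots,C\}$. Each $\x_i\in\mathbb{R}^p$ has first coordinate $1$, and is scaled so that $\|\x_i\|\le2$. With $\varphi(a)=e^a/(1+e^a)$ and $\beta=(\beta_1,\ldots,\beta_{C-1})$, the kernel is
\[
K(y\mid\x,\beta)=\varphi(\x^T\beta_y)\prod_{j<y}\{1-\varphi(\x^T\beta_j)\},
\]
where the first factor is omitted for $y=C$. Component $\ell$ has parameter $\theta_\ell=(\gamma_\ell,\beta_{\cdot\ell})\in\mathbb{R}^q$. We call $\gamma_\ell$ its \emph{gate} and $\beta_{\cdot\ell}=(\beta_{1\ell},\ldots,\beta_{C-1,\ell})$ its \emph{atom}. Put
\[
v_\ell(\x)=\varphi(\x^T\gamma_\ell),\qquad S_\ell=\prod_{h<\ell}(1-v_h),\qquad \omega_\ell=S_\ell v_\ell,\qquad K_\ell=K(\cdot\mid\cdot,\beta_{\cdot\ell}).
\]
For truncation level $L\le\infty$ and $\Theta=(\theta_\ell)_{\ell\le L}$, the regression function is
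\[
f_\Theta(y\mid\x)=\sum_{\ell\le L}\omega_\ell(\x)K_\ell(y\mid\x),
\]
with $v_L\equiv1$ if $L<\infty$. This is the \emph{general model}. In the \emph{common-atoms model}, each $\beta_{j\ell}$ consists of an intercept only.

We write $\Lambda(\Theta)=\prod_if_\Theta(Y_i\mid\x_i)$ for the likelihood, $\Pi$ for the prior, $Z=\int\Lambda\,d\Pi$ for the marginal likelihood, and $\pi$ for the posterior.

\subsection{Prior specification}

We consider three priors, none of which depends on $n$.
\begin{itemize}
\item \emph{Normal.} Independently, $\gamma_\ell\sim N(\gamma_0,\Gamma_0)$ and $\beta_{j\ell}\sim N(\mu_j,\Sigma_j)$, with fixed hyperparameters.
\item \emph{Hierarchical.} As above, with independent proper normal-inverse-Wishart priors on the $(\mu_j,\Sigma_j)$. This is the prior of Kang and Kottas (2022), whose baseline choice has $\gamma_0=0$ and diagonal $\Gamma_0$.
\item \emph{Logistic.} All coordinates of all $\theta_\ell$ are independent centered logistic variables with a fixed scale $s_0$.
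\end{itemize}

\subsection{Posterior simulation}

One sweep of the sampler has two steps.
\begin{description}
\item[Step 1.] Draw labels $z_i$ with $\Pr(z_i=\ell)\propto\omega_\ell(\x_i)K_\ell(Y_i\mid\x_i)$. For each $i$, draw Pólya-Gamma variables $PG(1,\x_i^T\gamma_\ell)$ for $\ell\le\min(z_i,L-1)$, and $PG(1,\x_i^T\beta_{jz_i})$ for $j\le\min(Y_i,C-1)$. Denote all these latent variables by $\xi$.
\item[Step 2.] Draw $\Theta$ given $\xi$. The components are independent. They are normal for $\ell\le\max_iz_i$, and follow the prior for larger $\ell$.
\end{description}
Gate $\ell$ is updated from all observations with $z_i\ge\ell$, as the full conditional requires. The sweep is well defined also for $L=\infty$.

Under the hierarchical prior, the $(\mu_j,\Sigma_j)$ are drawn between the two steps, given the atoms of the occupied components. Under the logistic prior, $\xi$ also includes a $PG(2,a/s_0)$ variable for each coordinate $a$ of the components $\ell\le\max_iz_i$. This keeps Step 2 normal, because $\varphi'(a)=\frac14\E e^{-a^2W/2}$ for $W\sim PG(2,0)$ (Polson et al., 2013).

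\subsection{Assessing convergence}

Let $m$ be the number of distinct covariate vectors. We say that the design has \emph{margin} $\Delta\in(0,1]$ if these can be ordered as $\x_{(1)},\ldots,\x_{(m)}$ so that each is at distance at least $\Delta$ from the convex hull of its successors. Every design has a positive margin. For a single covariate, the smallest spacing will do.

\begin{thm}
\label{thm:upper}
Consider the general or the common-atoms model, under the normal prior ($r=2$) or the logistic prior ($r=1$). There is a constant $A$, depending only on $C$, $p$ and the prior, with the following property. Take any data set of size $n\ge A$, with $m$ distinct covariate vectors and margin $\Delta$, and put
\[
B=m\,(\Delta^{-1}\log n)^r .
\]
Let $H\ge\min(n,B)$ and $AH\le L\le\infty$. If the initial distribution has density at most $e^H$ with respect to $\pi$, then the distribution $\nu_T$ after $T$ sweeps satisfies
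\[
\|\nu_T-\pi\|_{TV}\le e^{-H/2}\qquad\text{for all }\ T\ge H^{Am}e^{AB}.
\]
\end{thm}

The theorem covers initialization from the prior. Indeed, $d\Pi/d\pi\le1/\Lambda\le\exp\{An(1+\|\theta_1\|)\}$, so we may take $H=n\log n$ after discarding an event of vanishing prior probability. For a fixed design and $L\ge An\log n$, convergence therefore takes $n^{O(\log n)}$ sweeps under the normal prior and $n^{O(1)}$ sweeps under the logistic prior, uniformly over the responses. For a warm start, meaning one with bounded density, a truncation level of order $\log^rn$ suffices.

The proof connects almost every state to a common one, losing at most a constant factor in likelihood. It works from the last component to the first. We place at the end of the mixture a block of $m$ components that stores one probability vector for each design point. The gates just before the block are then switched off, while the stored vectors are adjusted to keep $f_\Theta$ essentially unchanged. The block is copied into the vacated positions, and the process repeats. Only two blocks are in use at any time, so the prior cost is $e^{O(B)}$, however many components are passed.

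\section{Specific designs with slow convergence}
\label{sec:specific}

In this section $\x=(1,t)^T$, $\gamma_0=0$ and $\Gamma_0=\mathrm{diag}(\sigma_0^2,\sigma^2)$.

\subsection{A three-point design}

\begin{proposition}
\label{prop:three}
Consider the general or the common-atoms model, under a normal prior with zero means and diagonal covariance matrices. Take $n/3$ observations at each of $t=-1,0,1$, with responses $2,1,2$, respectively. There are $A,c>0$ such that, for large $n$ and $A\log^2n\le L\le\infty$, some initial distribution with density at most $2$ satisfies $\|\nu_T-\pi\|_{TV}\ge1/4$ for all $T\le\exp(c\log^2n)$.
\end{proposition}

Together with Theorem~\ref{thm:upper}, this identifies the mixing time from the worst warm start as $\exp\{\Theta(\log^2n)\}$ for these data. Here the two modes are mirror images, and both fit the data.

\subsection{Regression functions that trap the sampler}

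In the next result, all response probabilities are bounded away from zero, and slow mixing affects the inference.

\begin{thm}
\label{thm:trap}
Consider the general model with $C\ge2$ and $8\le L\le\infty$. Assume either the hierarchical prior, or a normal prior with $\Sigma_1\succeq10^4\sigma^2I$. Fix $\kappa\in[0,1/2)$. There are constants $A,c,\vartheta>0$, a strictly positive distribution $P^\circ$ on $\{1,\ldots,8\}\times\{1,\ldots,C\}$, and disjoint intervals $I_1,\ldots,I_8\subset[-1,1]$ with the following property. (The lengths of the intervals and their smallest gap are of order $n^{-\kappa}$; for $\kappa=0$ the intervals are fixed.)

Let the $(t_i,Y_i)$ be i.i.d., with $t_i\in\bigcup_kI_k$ and regression function $f_0$, where
\begin{equation}
\label{eq:family}
|\Pr(t_i\in I_k)-P^\circ(k)|\le\vartheta,\qquad \sup_{t\in I_k}|f_0(y\mid t)-P^\circ(y\mid k)|\le\vartheta
\end{equation}
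for all $k,y$. Then, with probability tending to one, there is a set $\T$ of parameter values such that:
\begin{enumerate}
\item[(i)] $f_\Theta(1\mid t)\le f_0(1\mid t)-c$ for all $\Theta\in\T$ and $t\in I_6$;
\item[(ii)] $e^{-An}\le\pi(\T)\le e^{-cn}$;
\item[(iii)] started from $\pi(\cdot\mid\T)$, the sampler stays in $\T$ for $\exp(cn^{2\kappa}\log^2n)$ sweeps with probability at least $1-\exp(-cn^{2\kappa}\log^2n)$.
\end{enumerate}
For $\kappa=0$, the set of $\Theta_0$ for which $f_0=f_{\Theta_0}$ satisfies (\ref{eq:family}) has positive prior probability.
\end{thm}

The distribution of $t$ within the intervals is arbitrary, so it may be continuous. It may also have eight support points, in which case $m=8$ and $\Delta\asymp n^{-\kappa}$. For the normal priors in Theorem~\ref{thm:trap}, the exponent $(\Delta^{-1}\log n)^2$ in Theorem~\ref{thm:upper} is thus sharp in $\Delta$ as well as in $n$.

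The trap involves the first two components. The first is held in place by the data on the left of the covariate space. It also carries weight at three neighboring central intervals, where it fits badly. The remaining components do their best to compensate, by predicting categories $2,1,2$ there with near certainty. No single atom can do this, so the second gate becomes steep. It then takes all the remaining weight on the left, and no later component can relieve the first. To hand over its task to later gates, the second gate must pass through states of much smaller prior probability. Lemma~\ref{lem:cost} quantifies this for any number of later gates.

\section{Discussion}
\label{sec:disc}

On a finite design, with fixed hyperparameters and enough components, the tails of the coefficient prior govern the worst-case speed of the LSBP Gibbs sampler. Normal tails give the order $n^{\Theta(\log n)}$. Logistic tails give a polynomial bound, at the price of one more Pólya-Gamma variable per coefficient. Theorem~\ref{thm:trap} shows that the slowdown persists under the hierarchical prior and with continuous covariates, and that it is not only a matter of labels.

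The results have limits. Theorem~\ref{thm:upper} does not cover the hierarchical prior or a fixed truncation level, and it is uninformative when most covariate values are distinct. The lower bounds use particular initial distributions. We do not know how often a chain started from the prior enters the trap. They are also asymptotic, with small constants when $\sigma$ is large relative to the inverse gaps in the design. Whether heavier tails give polynomial convergence for continuous covariates and smooth regression functions remains open.

\section*{References}
{\small
\begin{description}
\item[] Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022), ``Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC,'' \emph{Annals of Statistics}, 50.
\item[] Ascolani, F., Manildo, P., and Zanella, G. (2026), ``A fast non-reversible sampler for Bayesian mixture models,'' arXiv:2510.03226.
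\item[] Choi, H. M., and Hobert, J. P. (2013), ``The Pólya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic,'' \emph{Electronic Journal of Statistics}, 7.
\item[] Diaconis, P., and Stroock, D. (1991), ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Annals of Applied Probability}, 1.
\item[] Hastie, D. I., Liverani, S., and Richardson, S. (2015), ``Sampling from Dirichlet process mixture models with unknown concentration parameter: mixing issues in large data implementations,'' \emph{Statistics and Computing}, 25.
\item[] Horiguchi, A., Chan, C., and Ma, L. (2023), ``A tree perspective on stick-breaking models in covariate-dependent mixtures,'' arXiv:2208.02806.
\item[] Ishwaran, H., and James, L. F. (2001), ``Gibbs sampling methods for stick-breaking priors,'' \emph{Journal of the American Statistical Association}, 96.
\item[] Johndrow, J. E., Smith, A., Pillai, N., and Dunson, D. B. (2019), ``MCMC for imbalanced categorical data,'' \emph{Journal of the American Statistical Association}, 114.
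\item[] Kang, J., and Kottas, A. (2022), ``Structured mixture of continuation-ratio logits models for ordinal regression,'' arXiv:2211.04034.
\item[] Lee, H., and Zhang, K. (2024), ``Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression,'' arXiv preprint.
\item[] Mou, W., Ho, N., Wainwright, M. J., Bartlett, P. L., and Jordan, M. I. (2019), ``Sampling for Bayesian mixture models: MCMC with polynomial-time mixing,'' arXiv:1912.05153.
\item[] Papaspiliopoulos, O., and Roberts, G. O. (2008), ``Retrospective Markov chain Monte Carlo methods for Dirichlet process hierarchical models,'' \emph{Biometrika}, 95.
\item[] Petrone, S., Roberts, G. O., and Rosenthal, J. S. (1998), ``A note on convergence rates of Gibbs sampling for nonparametric mixtures,'' technical report.
\item[] Pisier, G. (1986), ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, Springer.
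\item[] Polson, N. G., Scott, J. G., and Windle, J. (2013), ``Bayesian inference for logistic models using Pólya-Gamma latent variables,'' \emph{Journal of the American Statistical Association}, 108.
\item[] Ren, L., Du, L., Carin, L., and Dunson, D. B. (2011), ``Logistic stick-breaking process,'' \emph{Journal of Machine Learning Research}, 12.
\item[] Rigon, T., and Durante, D. (2021), ``Tractable Bayesian density regression via logit stick-breaking priors,'' \emph{Journal of Statistical Planning and Inference}, 211.
\item[] Tosh, C., and Dasgupta, S. (2014), ``Lower bounds for the Gibbs sampler over mixtures of Gaussians,'' in \emph{International Conference on Machine Learning}.
\end{description}}

\newpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
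\renewcommand{\thelemma}{S\arabic{lemma}}

Throughout, $n$ is sufficiently large. The symbols $A$ and $c$ denote large and small positive constants, which may change from line to line and never depend on $L$.

\section{Properties of the posterior simulation method}

The first two lemmas concern the normal and logistic priors. Let $Q_\Theta$ be the distribution of $\xi$ given $\Theta$, and let $P$ be the transition operator of one sweep. As a two-block Gibbs sampler, $P$ is reversible with respect to $\pi$. Overlap bounds like Lemma~\ref{lem:overlap}(a) are used for logistic regression by Lee and Zhang (2024).

\begin{lemma}
\label{lem:overlap}
(a) Suppose $\Theta$ and $\Theta'$ differ in at most $2n$ components, and by at most $2n^{-3}$ in each coordinate. Then $\|Q_\Theta-Q_{\Theta'}\|_{TV}\le A/n$ and $|\log\Lambda(\Theta)-\log\Lambda(\Theta')|\le A/n$.

(b) If $\Theta$ and $\Theta'$ share their first $k$ components, then $\|Q_\Theta-Q_{\Theta'}\|_{TV}$ is at most the larger of the two probabilities of $\{\max_iz_i>k\}$.
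\end{lemma}

\begin{proof}
(a) Since $\log\varphi$ is $1$-Lipschitz, each $\log(\omega_\ell K_\ell)$ changes by at most $An^{-2}$. Hence the log-likelihood, and the log-probability of each label vector, change by at most $A/n$.

Given the labels, at most $An^2$ independent Pólya-Gamma variables change their distribution. Let $\psi(a)=\log\cosh(a/2)$. The $PG(b,a)$ distribution has density $\exp\{b\psi(a)-a^2w/2\}$ relative to $PG(b,0)$, and mean $b\psi'(a)/a$ (Polson et al., 2013). Its Kullback-Leibler divergence to $PG(b,a')$ is therefore
\[
b\{\psi(a)+\psi'(a)(a'-a)-\psi(a')\}+b\,\frac{\psi'(a)}{2a}(a'-a)^2\le\frac b8(a'-a)^2,
\]
by convexity of $\psi$ and $\psi'(a)/a\le1/4$. Pinsker's inequality completes the argument.

(b) Conditionally on $\max_iz_i\le k$, the two distributions coincide.
\end{proof}

For bounded $h$, put $\tilde h(\xi)=\E\{h(\Theta)\mid\xi\}$ and $\mathcal{E}(h)=\E\{h(\Theta)-\tilde h(\xi)\}^2$, under the joint posterior. Since $Ph$ is a conditional expectation of $\tilde h$,
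\begin{equation}
\label{eq:decay}
\Var_\pi(Ph)\le\Var(\tilde h)=\Var_\pi(h)-\mathcal{E}(h).
\end{equation}

\begin{lemma}
\label{lem:compare}
Let $X,X'$ be random states and $G$ an event. Suppose that $\Pr(G,X\in\cdot)$ and $\Pr(G,X'\in\cdot)$ are at most $M\pi$, and that $\|Q_X-Q_{X'}\|_{TV}\le1/2$ on $G$. Then $\E[1_G\{h(X)-h(X')\}^2]\le8M\mathcal{E}(h)$.
\end{lemma}

\begin{proof}
Let $e(\Theta)=\int\{h(\Theta)-\tilde h\}^2dQ_\Theta$, so that $\int e\,d\pi=\mathcal{E}(h)$. Integrate
\[
\{h(X)-h(X')\}^2\le2\{h(X)-\tilde h\}^2+2\{h(X')-\tilde h\}^2
\]
against $Q_X\wedge Q_{X'}$, which has mass at least $1/2$. This gives $\{h(X)-h(X')\}^2\le4e(X)+4e(X')$ on $G$.
\end{proof}

The last lemma says that a normal Gibbs update rarely jumps over a layer of small probability. Its proof uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

\begin{lemma}
\label{lem:cross}
Given a $\sigma$-field $\mathcal{F}$, let $X,X'$ be i.i.d. normal vectors in $\mathbb{R}^k$, with covariance at most $s^2I$ on an event $G\in\mathcal{F}$. Let $U\subset U^+$, with $U$ at distance at least $\varrho$ from the complement of $U^+$. Then
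\[
\Pr(G,X\in U,X'\notin U)\le(1+4ns/\varrho)\Pr(X\in U^+\setminus U)+2\Pr(\chi^2_k>n^2).
\]
\end{lemma}

\begin{proof}
The event $X'\in U^+\setminus U$ accounts for the term $1$ in the parentheses, so consider $X'\notin U^+$. Let $\mu$ be the conditional mean, and put $X_\alpha=\mu+(X-\mu)\cos\alpha+(X'-\mu)\sin\alpha$. As $\alpha$ runs through a quarter turn, this path goes from $X$ to $X'$, and every $X_\alpha$ has the distribution of $X$. On $G$ its speed is at most $2ns$, outside an event of probability $2\Pr(\chi_k^2>n^2)$. It then spends time at least $\varrho/(2ns)$ in $U^+\setminus U$. The expected time spent there is at most $2\Pr(X\in U^+\setminus U)$. Apply Markov's inequality.
\end{proof}

\section{Proofs of theoretical results}

Let $g_\ell$ be the regression function of the list $(\theta_\ell,\theta_{\ell+1},\ldots)$. Thus $g_1=f_\Theta$ and
\begin{equation}
\label{eq:recursion}
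g_\ell=v_\ell K_\ell+(1-v_\ell)g_{\ell+1}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

We prove a weak Poincaré inequality (see Andrieu et al., 2022) by a path argument in the manner of Diaconis and Stroock (1991).

The prior density of one component is proportional to $e^{-U}$, where $U$ is the sum of a nonnegative convex function of the gate and one of the atom. It has at most exponential tails, and satisfies $U(\theta)\le A(1+\|\theta\|^r)$ and $\|\nabla U(\theta)\|\le A(1+\|\theta\|)$. We will also use $m\le n$, $H\ge\max(m,\log n)$ and $m\log(n/\Delta)\le2B$.

\medskip\noindent\textbf{Step 1: tables.}
Let $\tau=9\log n$. Call the gate $(-\tau,0,\ldots,0)$ \emph{closed}; it has $v\le n^{-9}$. By the definition of the margin, there are gates $\gamma^*_1,\ldots,\gamma^*_m$, of norm at most $A\tau/\Delta$, with
\[
\x_{(j)}^T\gamma_j^*\ge\tau,\qquad \x_{(i)}^T\gamma_j^*\le-\tau\quad(i>j).
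\]
An \emph{array} $F$ assigns a probability vector $F(\cdot\mid\x_{(j)})$ to each design point. Put $\bar F=(1-Cn^{-3})F+n^{-3}$. The \emph{table} $\tab(F)$ is the block of $m$ components whose $j$th gate is $\gamma_j^*$, and whose $j$th atom has zero slopes and probabilities $\bar F(\cdot\mid\x_{(j)})$.

The intercepts of these atoms are bounded by $3\log n$ and are $An^3$-Lipschitz in $F$. The sum of $U$ over a table is at most $AB$. If a list begins with $\tab(F)$, its $j$th component has weight at least $1-mn^{-9}$ at $\x_{(j)}$. Its regression function is therefore at least $(1-n^{-2})F$ and at least $n^{-3}/2$. Moreover, at most a fraction $n^{-9}$ of the weight reaching a table passes it. Hence, wherever a table is placed,
\begin{equation}
\label{eq:screen}
\Pr(\text{some label falls behind the table})\le2n^{-5}.
\end{equation}

\medskip\noindent\textbf{Step 2: a set of nearly full posterior probability.}
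Let $\hat F$ be the array of observed frequencies. Its likelihood $\hat\Lambda$ is the maximum over all arrays. Restricting to $\|\theta_1\|\le1$ gives $Z\ge e^{-An}$. Restricting the first $m$ components to a cube of half-width $(n/\Delta)^{-5}$ around $\tab(\hat F)$ gives $Z\ge\hat\Lambda e^{-AB}$, by Lemma~\ref{lem:overlap}(a). Thus $Z\ge\hat\Lambda e^{-AH}$.

For a multiple $N$ of $m$, let $G$ be the event that, for all $i$ and all $\ell\le N$,
\[
f_\Theta(Y_i\mid\x_i)\ge e^{-A_1H},\qquad S_{N+1}(\x_i)\le e^{-2A_1H},\qquad\|\theta_\ell\|_\infty\le A_2H .
\]
Deleting one observation multiplies the maximal likelihood by at most $en$. So $\Lambda\le en\hat\Lambda e^{-A_1H}$ where the first condition fails. Since $\E_\Pi S_{N+1}(\x)\le e^{-cN}$, the second fails with prior probability at most $me^{2A_1H-cN}$. The third fails with prior probability at most $ANe^{-cA_2H}$. Choosing $A_1\ge2$, then $N\le AH$, and then $A_2$ large enough, we obtain
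\[
\pi(G^c)\le e^{-3H}.
\]
The assumption on $L$ ensures that $L>N+m$.

\medskip\noindent\textbf{Step 3: the path.}
Fix $\Theta\in G$. The symbols $\theta_\ell,v_\ell,K_\ell,g_\ell$ always refer to this original state, so approximation errors do not accumulate along the path.

The path has stages $k=N,N-m,\ldots,m$, followed by a final stage. During stage $k$, the first $k-m$ components are those of $\Theta$. The next $2m$ form the \emph{window}, which moves. The later ones are fresh draws from the prior, independent of $\Theta$ and fixed during the stage. The window starts at $(\theta_{k-m+1},\ldots,\theta_k,\tab(g_{k+1}))$. For $\ell=k,k-1,\ldots,k-m+1$ in turn, we make three moves.
\begin{enumerate}
\item[(a)] Move gate $\ell$ linearly to the closed gate, and let $v^s$ be its value at time $s\in[0,1]$. At the same time, let the table be $\tab(F^s)$, where
\[
F^s=(1-\lambda^s)K_\ell+\lambda^sg_{\ell+1},\qquad\lambda^s=\min\Big\{1,\frac{1-v_\ell}{1-v^s}\Big\}.
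\]
\item[(b)] Move the array of the table linearly from $F^1$ to $g_\ell$.
\item[(c)] Move atom $\ell$ linearly to atom number $\ell-k+m$ of $\tab(g_{k-m+1})$.
\end{enumerate}
We claim that, throughout these moves, the current gate $v$, kernel $K$ and array $F$ satisfy
\begin{equation}
\label{eq:dominate}
vK+(1-v)F\ge(1-n^{-9})g_\ell .
\end{equation}
Consider move (a). At a design point with $v^s\le v_\ell$, the left side equals $g_\ell$ by (\ref{eq:recursion}). At a point with $v^s>v_\ell$, the log odds are increasing towards $-\tau$. There $v^s\le n^{-9}$ and $F^s=g_{\ell+1}$, which again gives (\ref{eq:dominate}). In move (b), the left side is affine in time and the inequality holds at both ends. In move (c), $v\le n^{-9}$ and $F=g_\ell$.

After these moves, the window consists of $m$ closed components carrying the atoms of $\tab(g_{k-m+1})$, followed by that table. For $j=1,\ldots,m$ in turn, move the $j$th closed gate linearly to $\gamma_j^*$. At every design point $\x_{(i)}$ and at all times, the two copies of the $i$th atom receive all but a fraction $2mn^{-9}$ of the weight that reaches the window. The stage ends with two consecutive copies of $\tab(g_{k-m+1})$.

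It follows that the regression function is at least $(1-1/n)f_\Theta$ at all design points throughout the stage.

In the final stage, the window is a single table at the front of the list, and its array moves linearly from $g_1=f_\Theta$ to $\hat F$. By concavity of the log-likelihood, each such array has likelihood at least $\Lambda(\Theta)$.

We have shown that the likelihood is at least $\Lambda(\Theta)/4$ along the whole path. By convexity of $U$ in each block, the sum of $U$ over the window is at most
\begin{equation}
\label{eq:energy}
\sum_{\ell=k-m+1}^kU(\theta_\ell)+AB
\end{equation}
in stage $k$, and at most $AB$ in the final stage.

\medskip\noindent\textbf{Step 4: discretization and congestion.}
Each move is Lipschitz in time with constant at most $(nH/\Delta)^A$. Cut all moves into equal time steps, independent of $\Theta$, over which no coordinate changes by more than $n^{-3}$. Add to each window coordinate an independent uniform variable on $[-\eta,\eta]$, where $\eta=(nH/\Delta)^{-5}$. For $\Theta\sim\pi$, this defines on $G$ a sequence $X_0=\Theta,X_1,\ldots,X_J$, with $J\le(nH/\Delta)^A$.

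Consecutive states satisfy $\|Q_{X_j}-Q_{X_{j+1}}\|_{TV}\le1/2$. Within a stage, this is Lemma~\ref{lem:overlap}(a). Between stages, the two states agree up to the end of a table, apart from the noise, and we use both parts of the lemma and (\ref{eq:screen}). Finally, $X_0$ and $X_1$ share their first $N$ components, apart from the noise. Under either one, some label exceeds $N$ with probability at most $Ane^{-A_1H}$.

We next bound the distribution of $X_j$ for $j\ge1$. Suppose it belongs to stage $k$. The noise changes the likelihood by at most a factor $2$, and the sum of $U$ by at most $1$. For $h\ge0$, the likelihood bound gives
\[
\E\{1_Gh(X_j)\}\le\frac8Z\int_G\E\{(h\Lambda)(X_j)\mid\Theta\}\,d\Pi(\Theta).
\]
Given $\Theta$, the window has density $(2\eta)^{-2mq}$ on a cube. By (\ref{eq:energy}), the prior density of $(\theta_{k-m+1},\ldots,\theta_k)$ is at most $e^{AB}$ times the prior density of any window in that cube. Make this replacement, and extend the window integral to all of $\mathbb{R}^{2mq}$. The integrand then no longer depends on $\theta_\ell$ for $\ell>k-m$. The components $\theta_{k-m+1},\ldots,\theta_k$ range over a box of volume $(2A_2H)^{mq}$, and the later ones integrate to at most one. Therefore,
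\[
\E\{1_Gh(X_j)\}\le M\int h\,d\pi,\qquad M=8e^{AB}(2A_2H)^{mq}(2\eta)^{-2mq}.
\]
The same argument, without the box, applies in the final stage.

\medskip\noindent\textbf{Step 5: conclusion.}
The state $X_J$ consists of a perturbed $\tab(\hat F)$ and fresh prior draws, so it is independent of $\Theta$. Let $0\le h\le e^H$. Jensen's inequality, the Cauchy-Schwarz inequality and Lemma~\ref{lem:compare} give
\[
\Var_\pi(h)\le\E[1_G\{h(\Theta)-h(X_J)\}^2]+e^{2H}\pi(G^c)\le R\,\mathcal{E}(h)+e^{-H},
\]
where $R=8J^2M\le H^{Am}e^{AB}$.

By reversibility, $h_T=d\nu_T/d\pi$ equals $P^Th_0$, and it takes values in $[0,e^H]$. Using (\ref{eq:decay}) repeatedly,
\[
4\|\nu_T-\pi\|_{TV}^2\le\Var_\pi(h_T)\le e^{H-T/R}+e^{-H}.
\]
The theorem follows on taking $T\ge2HR$. \qed

\subsection{Proof of Proposition \ref{prop:three}}

Write $Z_L$ for the marginal likelihood at truncation level $L$. Step 2 above gives $Z_L\ge e^{-A\log^2n}$. Also, $|Z_L-Z_{L-1}|\le\sum_i\E_\Pi S_{L-1}(\x_i)=n2^{2-L}$. Hence $Z_{L-1}\le2Z_L$ for the stated values of $L$.

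Let $G$ be the event that $f_\Theta(Y_i\mid\x_i)\ge1-\delta_n$ for all $i$, where $\delta_n=A_1n^{-1}\log^2n$. For large $A_1$, we have $\pi(G^c)\le e^{-n\delta_n/3}/Z_L\le e^{-\log^2n}$.

Let $s$ be the slope of the first gate, and consider $G\cap\{|s|\le1\}$. Since $K_1(1\mid t)$ is monotone, $K_1$ gives probability at most $1/2$ to the observed response at one of the three points. There $v_1\le2\delta_n$, and so $v_1\le2e^2\delta_n$ at all three. At the observed responses, (\ref{eq:recursion}) gives $1-g_2\le2\delta_n$ and
\[
f_\Theta\le g_2+v_1(1-g_2)\le(1+A\delta_n^2)g_2 .
\]
Thus $\Lambda(\Theta)$ is at most twice the likelihood of $g_2$. Under the prior, $g_2$ is independent of $\theta_1$, and its expected likelihood is $Z_{L-1}$. It follows that
\[
\pi(|s|\le1)\le\pi(G^c)+4\,\Pi\{v_1(0)\le2e^2\delta_n\}\le e^{-c\log^2n}.
\]

By reflection symmetry, $\pi(s>0)=1/2$. Apply Lemma~\ref{lem:cross} to the slope before and after a stationary sweep, with $U=(0,\infty)$ and $U^+=(-1,\infty)$. The probability of leaving $U$ in that sweep is at most $e^{-c\log^2n}$. A chain started from $\pi(\cdot\mid s>0)$ therefore leaves $U$ within $T$ sweeps with probability at most $2Te^{-c\log^2n}$. Reducing $c$ completes the proof. \qed

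\subsection{The prior cost of separating two covariate values}

The next lemma bounds the prior probability that the weights at two nearby covariate values are nearly mutually singular. The exact constant $4$ is essential for Theorem~\ref{thm:trap}.

\begin{lemma}
\label{lem:cost}
Let the gates be i.i.d. $N(0,\mathrm{diag}(\sigma_0^2,\sigma^2))$, and let $\omega_\ell^\pm$ be the weights at $t=\pm\varepsilon$. For each $\delta\in(0,1)$ there is $b$ such that, for all $1\le L\le\infty$, $\varepsilon\in(0,1]$ and real $\lambda,\nu$,
\[
\Pi\Big\{\sum_\ell\min(e^\lambda\omega_\ell^-,e^\nu\omega_\ell^+)\le1\Big\}\le\exp\Big\{-(1-\delta)\frac{4\lambda_+\nu_+-b(\lambda_++\nu_+)}{8\sigma^2\varepsilon^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $s_\ell$ be the slope of gate $\ell$. By dominated convergence, there is $b_0\ge1$ with
\begin{equation}
\label{eq:moment}
\E\big[1(\|\gamma_\ell\|_1\ge b_0-1)\,e^{(1-\delta)s_\ell^2/(2\sigma^2)}\big]\le1/2 .
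\end{equation}
Put $b=4b_0+8$. The claim is trivial unless $\lambda,\nu\ge b_0$, which we now assume.

Let $\lambda_\ell=\lambda+\log S_\ell(-\varepsilon)$ and $\nu_\ell=\nu+\log S_\ell(\varepsilon)$. On the event in question, the numbers
\[
o_\ell=\min\{e^{\lambda_\ell}v_\ell(-\varepsilon),\,e^{\nu_\ell}v_\ell(\varepsilon)\}
\]
have sum at most $1$. Let $k\ge1$ be the first index with $\min(\lambda_{k+1},\nu_{k+1})<b_0$. For finite $L$ we have $k<L$, because $v_L=1$. For $L=\infty$, $k$ is finite almost surely.

Take $\ell\le k$. By symmetry, suppose that the minimum defining $o_\ell$ is attained at $+\varepsilon$. The odds of $v_\ell(\varepsilon)$ are then at most $2o_\ell e^{-\nu_\ell}$, and in particular $\|\gamma_\ell\|_1\ge b_0-1$. With $d_\ell=2\varepsilon|s_\ell|$,
\[
\nu_\ell-\nu_{\ell+1}\le2o_\ell,\qquad\lambda_\ell-\lambda_{\ell+1}\le\log(1+2o_\ell e^{d_\ell-\nu_\ell})\le(d_\ell-\nu_\ell)_++2o_\ell .
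\]
The product $(\lambda_\ell)_+(\nu_\ell)_+$ therefore decreases in this step by at most
\[
\nu_\ell(d_\ell-\nu_\ell)_++2o_\ell(\lambda+\nu)\le d_\ell^2/4+2o_\ell(\lambda+\nu).
\]
It starts at $\lambda\nu$ and ends below $b_0(\lambda+\nu)$. Hence $\sum_{\ell\le k}d_\ell^2\ge4\lambda\nu-b(\lambda+\nu)$.

Since $d_\ell^2/(8\sigma^2\varepsilon^2)=s_\ell^2/(2\sigma^2)$, Markov's inequality and (\ref{eq:moment}) bound the contribution of each value of $k$ by $2^{-k}$ times the claimed bound. Sum over $k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}

\noindent\textbf{Step 1: the distribution $P^\circ$.}
Take sites $t_1<\cdots<t_4$ in $(-1,-1/2)$, together with $t_5=t_6=t_7=0$ and $t_8=1/2$. (In this step, subscripts on $t$ refer to sites rather than observations.) Assign target categories $j_6=1$ and $j_k=2$ for $k\ne6$. For a component $\theta=(\gamma,\beta)$, with $v(t)=\varphi(\x^T\gamma)$, put
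\[
F_\theta(y\mid t,k)=v(t)K(y\mid\x,\beta)+\{1-v(t)\}1(y=j_k).
\]
This is the regression function when $\theta_1=\theta$ and the later components predict the target with certainty.

Let $\theta^\circ$ have $\gamma=(0,1)^T$ and $\beta=0$. For $k\le4$, the gradient of $F_\theta(1\mid t,k)$ in $(\gamma,\beta_1)$ at $\theta^\circ$ is
\[
v\cdot\big((1-v)/2,\ t(1-v)/2,\ 1/4,\ t/4\big).
\]
These four functions of $t$ are linearly independent on every interval, since $\varphi$ is not rational. We may thus choose $t_1,\ldots,t_4$ so that the four gradients form a basis of $\mathbb{R}^4$. In addition, $F_\theta(y\mid t,k)$ does not depend on $\beta_j$ for $j>y$, and for $y<C$ its gradient in $\beta_y$ is a positive multiple of $(1,t)$. So the map $\theta\mapsto(F_\theta(y\mid t_k,k))_{k,y}$ has injective derivative at $\theta^\circ$.

We now choose numbers $e_k(y)$ such that
\begin{equation}
\label{eq:stationary}
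\sum_{k,y}e_k(y)\nabla F_{\theta^\circ}(y\mid t_k,k)=0 .
\end{equation}
First set $e_k(y)=0$ for $y\ge3$, which settles the coordinates $\beta_j$, $j\ge3$. Next take $e_k(2)>0$ for $k\ne6$ and $e_6(2)<0$. If $C\ge3$, choose these so that the $\beta_2$ coordinates vanish, which is possible because $t_4<t_6<t_8$. Finally, put $e_6(1)=1$ and $e_5(1)=e_7(1)=e_8(1)=0$, and solve the four remaining equations for $e_1(1),\ldots,e_4(1)$.

Call a pair $(k,y)$ \emph{penalized} if $y\ne j_k$ and either $k\ge5$ or $y\ge3$. Every penalized pair has $e_k(y)<e_k(j_k)$.

For small $\eta>0$, define
\[
P^\circ(k,y)\propto F_{\theta^\circ}(y\mid t_k,k)\{1+\eta e_k(y)\},\qquad M^\circ(\theta)=\sum_{k,y}P^\circ(k,y)\log F_\theta(y\mid t_k,k).
\]
By (\ref{eq:stationary}), $\nabla M^\circ(\theta^\circ)=0$. At $\eta=0$, the Hessian is minus a nonsingular Fisher information matrix. Fix $\eta>0$ so small that it remains negative definite and $P^\circ>0$. Then fix $\varrho,c_0>0$ such that, on the ball $\|\theta-\theta^\circ\|\le2\varrho$, the function $M^\circ$ is strongly concave and every penalized pair satisfies
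\begin{equation}
\label{eq:prefer}
\{1-v(t_k)\}\Big\{\frac{P^\circ(y\mid k)}{F_\theta(y\mid t_k,k)}-\frac{P^\circ(j_k\mid k)}{F_\theta(j_k\mid t_k,k)}\Big\}\le-3c_0 .
\end{equation}

\medskip\noindent\textbf{Step 2: the intervals and the trap.}
We will choose a small $\delta\le0.01$, and then $\vartheta,\varepsilon_0\le0.01$ sufficiently small in terms of $\delta$. Put
\[
\varepsilon=\varepsilon_0n^{-\kappa},\qquad\tau=\log(n\varepsilon^2),\qquad D=\frac{\tau^2}{8\sigma^2\varepsilon^2}.
\]
Then $D\asymp n^{2\kappa}\log^2n$, so $\log n=o(D)$ and $D=o(n)$. Let $I_5=[-\varepsilon,-(1-\vartheta)\varepsilon]$ and $I_7=[(1-\vartheta)\varepsilon,\varepsilon]$. The other $I_k$ are centered at their sites and have half-length $\vartheta\varepsilon$. From now on, $t$ determines $k$, and we write $F_\theta(y\mid t)$ and $j(t)$.

By (\ref{eq:family}), inequality (\ref{eq:prefer}) holds with $-2c_0$ on the right when the site is replaced by any $t\in I_k$, and $P^\circ(\cdot\mid k)$ by $f_0(\cdot\mid t)$.

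Let $M_n(\theta)=n^{-1}\sum_i\log F_\theta(Y_i\mid t_i)$. By the uniform law of large numbers, $M_n$ and its first two derivatives are within $O(\vartheta+\varepsilon_0)+o_P(1)$ of those of $M^\circ$ on the ball. With probability tending to one, its maximum $\hat M$ on the ball is therefore attained at some $\hat\theta$ within $\varrho/2$ of $\theta^\circ$, and
\begin{equation}
\label{eq:annulus}
M_n(\theta)\le\hat M-c\qquad\text{for }\varrho\le\|\theta-\theta^\circ\|\le2\varrho .
\end{equation}
Also, each $I_k$ contains at least $cn$ observations.

For the second component, write $a(t)=\x^T\gamma_2$ and $b(t)=\x^T\beta_{12}$. Define $u,w$ by $a(-\varepsilon)=u\tau$ and $a(\varepsilon)=-w\tau$. The trap and its enlargement are
\begin{align*}
\T&=\big\{\|\theta_1-\theta^\circ\|\le\varrho,\ \ |u-1|,|w-1|\le\tfrac15,\ \ b(-\varepsilon)\le-\tfrac\tau2,\ \ b(\vartheta\varepsilon)\ge\tfrac\tau2\big\},\\
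\T^+&=\big\{\|\theta_1-\theta^\circ\|\le2\varrho,\ \ |u-1|,|w-1|\le\tfrac25,\ \ b(-\varepsilon)\le-\tfrac\tau4,\ \ b(\vartheta\varepsilon)\ge\tfrac\tau4\big\}.
\end{align*}

On $I_6$ we have $f_\Theta(1\mid t)\le F_{\theta_1}(1\mid t)$. Every $y\ne1$ is penalized there. Averaging (\ref{eq:prefer}) over $y$ with weights $F_{\theta_1}(y\mid t)$ gives $F_{\theta_1}(1\mid t)\le f_0(1\mid t)-c$. This proves (i).

\medskip\noindent\textbf{Step 3: a likelihood bound on $\T^+$.}
Let $\bar\omega_\ell=\omega_\ell/(1-v_1)$ for $\ell\ge2$, so that $g_2=\sum_{\ell\ge2}\bar\omega_\ell K_\ell$. Put
\[
\zeta_i(y)=\{1-v_1(t_i)\}\,\frac{1(Y_i=y)-1(Y_i=j(t_i))}{F_{\theta_1}(Y_i\mid t_i)} .
\]
Concavity of the logarithm gives
\begin{equation}
\label{eq:tangent}
\log\Lambda\le nM_n(\theta_1)+\sum_i\sum_{y\ne j(t_i)}g_2(y\mid t_i)\zeta_i(y).
\end{equation}

The pairs in this sum that are not penalized have $t_i\le-1/2$ and $y=1$. On $\T^+$, linearity gives $a(t)\ge\tau/(8\varepsilon)$ and $b(t)\le-\tau/(8\varepsilon)$ for such $t$. Thus $g_2(1\mid t)\le2e^{-\tau/(8\varepsilon)}\le1/n$, and these pairs contribute at most $A$.

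For a penalized pair $(k,y)$ and fixed $\theta_1$, the $\zeta_i(y)$ are bounded and independent, with conditional means at most $-2c_0$ given the covariates. Apply Hoeffding's inequality, with a union bound over the at most $n^2$ index sets cut out by intervals and over a $1/n$-net of the ball. With probability tending to one,
\[
\sum_{i:\,t_i\in J}\{\zeta_i(y)+c_0\}\le A\log n
\]
for all penalized pairs, all intervals $J\subset I_k$, and all $\theta_1$ in the ball. The function $h(t)=\bar\omega_\ell(t)K_\ell(y\mid t)$ is log-concave, so its upper level sets are intervals. Integrating over the levels,
\[
\sum_{i:\,t_i\in I_k}h(t_i)\zeta_i(y)\le-c_0\sum_{i:\,t_i\in I_k}h(t_i)+A\log n\,\max_{I_k}\bar\omega_\ell .
\]

Let $s_\ell$ be the slope of gate $\ell$, with $s_L=0$. Differentiating the weights gives $\sum_\ell|\bar\omega_\ell'|\le2\sum_\ell\bar\omega_\ell|s_\ell|$. Hence $\sum_\ell\max_{I_k}\bar\omega_\ell\le1+\varepsilon W_k$, where $W_k$ is the Lebesgue average of $\sum_\ell\bar\omega_\ell(t)|s_\ell|$ over $I_k$. Substituting in (\ref{eq:tangent}), we obtain on $\T^+$
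\begin{equation}
\label{eq:lik}
\log\Lambda\le nM_n(\theta_1)-c_0\,n\,\mathrm{err}+V,
\end{equation}
where
\[
\mathrm{err}=\frac1n\sum_{i:\,t_i\in I_5\cup I_6\cup I_7}\{1-g_2(j(t_i)\mid t_i)\},\qquad V=A\log n\,\Big(1+\varepsilon\sum_kW_k\Big).
\]

Under the prior, each stick is left intact with mean probability $1/2$. Jensen's inequality therefore gives $\E_\Pi e^{W_k^2/(4\sigma^2)}\le2\,\E e^{s_2^2/(4\sigma^2)}=2\sqrt2$. Consequently,
\[
(\E_\Pi e^{V/\delta})^\delta\le\exp(A\log n+A\varepsilon^2\delta^{-1}\log^2n)\le e^{\delta D}
\]
if $\varepsilon_0$ is small. By Hölder's inequality, every event $G$ satisfies
\begin{equation}
\label{eq:holder}
\E_\Pi(e^V1_G)\le e^{\delta D}\,\Pi(G)^{1-\delta}.
\end{equation}

\medskip\noindent\textbf{Step 4: the mass of the trap.}
Let $\tau_1=(1+4\vartheta)\tau$, and consider the log odds
\[
\x^T\gamma_2=-\frac{\tau_1t}{\varepsilon},\quad\x^T\beta_{12}=\tau_1\Big(1+\frac{2t}\varepsilon\Big),\quad\x^T\gamma_3=\tau_1,\quad\x^T\beta_{13}=\tau_1\Big(1-\frac{2t}\varepsilon\Big).
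\]
If $C\ge3$, also take $\x^T\beta_{22}=\x^T\beta_{23}=\tau_1$. Consider the states in which these coefficients are matched to within $1$, and $\|\theta_1-\hat\theta\|\le1/n$. They belong to $\T$, and satisfy $g_2(j(t)\mid t)\ge1-Ae^{-\tau}$ on all eight intervals. Their log-likelihood is at least $n\hat M-A\varepsilon^{-2}=n\hat M-o(D)$.

We compute minus the log prior probability of these states. The slope of gate $2$ contributes $\{4(1+4\vartheta)^2+o(1)\}D$. The intercepts contribute $O(\varepsilon_0^2D)$, and $\theta_1$ contributes $O(\log n)$. Under the normal prior, the two steep atoms contribute at most $0.004D$, by the assumption on $\Sigma_1$. Under the hierarchical prior they contribute at most $\delta D$: restrict the hyperparameters to a fixed compact set of positive probability on which $\Sigma_1$ is large enough. Thus
\begin{equation}
\label{eq:inner}
Z\pi(\T)\ge\exp\big[n\hat M-\{4+\rho_0+O(\delta)\}D\big],
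\end{equation}
with $\rho_0=0.004$ for the normal prior and $\rho_0=0$ for the hierarchical prior. As $Z\le1$, this gives the lower bound in (ii).

For the upper bound, (\ref{eq:lik}) and (\ref{eq:holder}) give $Z\pi(\T)\le e^{n\hat M+o(n)}$. Now take eight components with constant atoms $P^\circ(\cdot\mid k)$. Let gate $k$ have large positive log odds on $I_k$, and large negative log odds on the later intervals. This requires coefficients of order $1/\varepsilon$. A neighborhood of prior probability at least $e^{-A/\varepsilon^2}$ then satisfies the second condition in (\ref{eq:family}), which proves the last assertion of the theorem. It also shows that
\[
n^{-1}\log Z\ge\sum_{k,y}P^\circ(k,y)\log P^\circ(y\mid k)-O(\vartheta)-o_P(1).
\]
The sum strictly exceeds $M^\circ(\theta^\circ)$, by (\ref{eq:prefer}). For small $\vartheta$ and $\varepsilon_0$, this proves (ii).

\medskip\noindent\textbf{Step 5: the mass of $\T^+\setminus\T$.}
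Let $\mathcal{A}=\{\mathrm{err}\le e^{-(1-\delta)\tau},\ \|\theta_1-\theta^\circ\|\le\varrho\}$. Both $n$ and $ne^{-(1-\delta)\tau}=\varepsilon^{-2}e^{\delta\tau}$ are of larger order than $D$. So (\ref{eq:annulus}), (\ref{eq:lik}) and (\ref{eq:holder}) give
\begin{equation}
\label{eq:infeasible}
Z\pi(\T^+\setminus\mathcal{A})\le e^{n\hat M-5D}.
\end{equation}

Now consider $\T^+\cap\mathcal{A}$. There $b$ is increasing, and $a\ge-0.42\tau$ on $I_5\cup I_6$. If $b(-\varepsilon)>-\tau/2$ or $b(\vartheta\varepsilon)<\tau/2$, the second component misses the target with probability at least $e^{-\tau/2}/2$ throughout $I_5$ or $I_6$, respectively. Then $\mathrm{err}\ge ce^{-0.92\tau}$, which is excluded on $\mathcal{A}$. A state of $\T^+\cap\mathcal{A}$ outside $\T$ must therefore have
\begin{equation}
\label{eq:layer}
(u-1)^2+(w-1)^2>1/25 .
\end{equation}

We next extract two conditions that involve the gates only. First, the second atom misses the target with probability at least $1/2$ throughout $I_7$. Hence $\mathrm{err}\ge cv_2(\varepsilon)$, and
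\begin{equation}
\label{eq:w}
w\ge1-2\delta .
\end{equation}
Second, every $K_\ell(1\mid t)$ is monotone. If it exceeds $1/2$ somewhere on $I_6$, it does so throughout $I_5$ or $I_7$. Thus every atom misses the target with probability at least $1/2$ throughout one of $I_5,I_6,I_7$. By log-concavity, the minimum of $\bar\omega_\ell$ on $[-\varepsilon,\varepsilon]$ is attained at an endpoint. Therefore,
\[
\mathrm{err}\ge c\sum_{\ell\ge3}\min\{\bar\omega_\ell(-\varepsilon),\bar\omega_\ell(\varepsilon)\}.
\]
We have $1-v_2(-\varepsilon)\ge e^{-u\tau}/2$ and $1-v_2(\varepsilon)\ge1/2$. So the gates $\gamma_3,\gamma_4,\ldots$ lie in the event of Lemma~\ref{lem:cost}, with
\begin{equation}
\label{eq:lambda}
\lambda=(1-2\delta-u)\tau,\qquad\nu=(1-2\delta)\tau .
\end{equation}

Given $\gamma_2$, the lemma bounds the prior probability of this event by $\exp[-\{4(1-u)-O(\delta)\}D]$. The second gate itself has $s_2^2/(2\sigma^2)=(u+w)^2D$, and $\E e^{(1-\delta)s_2^2/(2\sigma^2)}=\delta^{-1/2}$. The two costs add up to
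\[
(u+w)^2+4(1-u)=4+(u-1)^2+(w-1)^2+2(u+1)(w-1),
\]
and the last term is at least $-O(\delta)$ by (\ref{eq:w}).

Let $\mathcal{H}$ be the event that $|u-1|,|w-1|\le2/5$ and that the conditions (\ref{eq:w}) and (\ref{eq:lambda}) hold. It contains $\T^+\cap\mathcal{A}$ and depends on the gates only. By Markov's inequality,
\[
\Pi(\mathcal{H})\le e^{-\{4-O(\delta)\}D},\qquad\Pi\{\mathcal{H}\text{ and }(\ref{eq:layer})\}\le e^{-\{4+1/25-O(\delta)\}D}.
\]
Combining this with (\ref{eq:lik}), (\ref{eq:holder}), (\ref{eq:inner}) and (\ref{eq:infeasible}), we obtain for small $\delta$
\begin{equation}
\label{eq:ratio}
\pi(\T^+\setminus\T)\le e^{-D/40}\,\pi(\T).
\end{equation}

Let $G=\{\max_j\|\Sigma_j\|\le e^{D/100}\}$. Under the normal prior, $G$ always holds. Under the hierarchical prior, $\Pi(G^c)\le e^{-c_1D}$ for some $c_1\in(0,1)$ depending only on the hyperprior, because an inverse-Wishart matrix has a finite moment of some positive order. Since $G$ and $\mathcal{H}$ are independent a priori, the same argument gives, for $\delta$ small relative to $c_1$,
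\begin{equation}
\label{eq:sigma}
\pi(\T\cap G^c)\le e^{-c_1D/2}\,\pi(\T).
\end{equation}

\medskip\noindent\textbf{Step 6: the escape time.}
Consider one stationary sweep, from $\Theta$ to $\Theta'$. Under the hierarchical prior, imagine that the atoms of empty components are redrawn just after the hyperparameters. This does not affect $\Theta'$, and the resulting state again has the joint posterior distribution.

Let $X$ be the pair $(\theta_1,\theta_2)$ just before Step 2 of the sweep, and $X'$ the pair after it. Given $\xi$ and the current hyperparameters, $X$ and $X'$ are i.i.d. normal, with covariance at most the prior covariance. The sets $\T$ and $\T^+$ depend only on $(\theta_1,\theta_2)$, and $\T$ is at distance at least $\varrho$ from the complement of $\T^+$. Lemma~\ref{lem:cross}, (\ref{eq:ratio}) and (\ref{eq:sigma}) give
\[
\Pr(X\in\T,X'\notin\T)\le\big(Ane^{D/200-D/40}+e^{-c_1D/2}\big)\pi(\T)+Ae^{-n^2/4}\le e^{-cD}\pi(\T).
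\]

The pair $X$ agrees with the first two components of $\Theta$ unless one of them is empty. We show that this has probability at most $2e^{-cn}$ for every $\Theta\in\T$. Each observation has probability at least $c$ of receiving label $1$. On $I_1$ we have $\omega_2\ge c$, and the $C$ intervals $\{t:K_2(y\mid t)\ge1/C\}$ cover $I_1$. One of them contains at least $cn$ observations from $I_1$. By Hoeffding's inequality and a union bound, with probability tending to one every such interval contains at least $cn$ observations of each category. Hence at least $cn$ observations have probability at least $c$ of receiving label $2$.

We conclude that $\Pr(\Theta\in\T,\Theta'\notin\T)\le e^{-cD}\pi(\T)$. The chain started from $\pi(\cdot\mid\T)$ is the stationary chain conditioned on an event of probability $\pi(\T)$. It therefore leaves $\T$ within $T$ sweeps with probability at most $Te^{-cD}$. Since $D\asymp n^{2\kappa}\log^2n$, this proves (iii). \qed

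\end{document}
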